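# The Exact Cost of Mode Estimation with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotations often come as yes/no answers instead of full labels. Arnal, Cabannes and Perchet modelled this by asking how many set-membership queries on independent samples are needed to find the mode of a distribution $p$ with confidence $1-\delta$, and gave an asymptotic upper bound. We determine the exact optimal coefficient $\alpha^*(p)$ of $\ln(1/\delta)$ for every $p$. One algorithm attains it, with an explicit guarantee for every $\delta$ in which the number $m$ of classes appears only through an additive $\log_2 m$. We also reduce $\alpha^*(p)$ to a one-dimensional minimization, up to a relative error that vanishes uniformly with the mass of the mode.

## 1. Introduction

When there are many classes, it is easier to ask whether a sample belongs to a given set than to ask for its label. A learner looking for the most likely class must then decide how much to learn about each sample. Coarse answers are cheap but can hide a competitor of the mode, while precise answers are expensive. This paper finds the best trade-off, including its leading constant.

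### 1.1 The Problem and the Set Elimination Bound

Let $p$ be an unknown distribution on $\mathcal Y=\{y_1,\dots,y_m\}$, with $m\ge2$. We write $p_i=p(y_i)$ and, for the analysis only, assume $p_1>p_2\ge\dots\ge p_m\ge0$. Set
$$\nabla_i=p_1-p_i\quad(i\ge2),\qquad \nabla_1=\nabla_2,\qquad L=\log_2(1/p_1).$$
Independent samples $Y_1,Y_2,\dots\sim p$ are hidden from the learner. A *query* consists of an index $j$ and a set $S\subset\mathcal Y$, and returns $\mathbf 1\{Y_j\in S\}$. Queries may be randomized and adaptive, and may return to old samples at any time. After $T$ queries the learner outputs a class $\hat y$.

The main theorem of Arnal, Cabannes and Perchet (2024) states that their Set Elimination algorithm finds $y_1$ on an event of probability at least $1-\delta$, conditionally on which
$$\frac{\mathbb E[T]}{\ln(1/\delta)}\le C_1\frac{p_1}{\nabla_2^2}+C_2\Big\lceil\log_2\frac{10}{p_1}\Big\rceil\sum_{i\le m}\frac{p_ip_1}{\nabla_i^2}+o(1).\tag{1}$$
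Their proof gives $C_1=432$ and $C_2=3456$. The $o(1)$ term refers to $\delta\to0$ with $p$ and $m$ fixed, and is not quantified. Their only lower bound comes from counting samples.

### 1.2 Related Work

For fully observed samples, the optimal coefficient is known from the lower bound of Shah et al. (2020) and the stopping rule of Jain et al. (2022). Ota et al. (2026) certify a mode from full observations by intersection-union testing with e-processes. Our final test has the same structure.

Optimal constants in sequential design have been written as max-min problems since Chernoff (1959). See Garivier and Kaufmann (2016) for bandits, Nitinawarat and Veeravalli (2015) for unequal costs, and Deshmukh et al. (2019) for composite hypotheses. Our definition of $\alpha^*$ follows this pattern. Estimating before testing goes back to Kiefer and Sacks (1963), and was used for bandits by Karnin (2016). Degenne et al. (2019) give finite-confidence bounds with optimal leading constants for bandits. Three features of our problem need further arguments: a sample can be revisited, there are exponentially many possible experiments, and most masses are too small to estimate.

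In terms of techniques, our lower bound freezes all samples but one to obtain a decision tree. Hutton et al. (2026) use this device for PAC learning from set queries. Our test statistics come from the reverse information projection (Li, 1999; Grünwald et al., 2024). Hashing to isolate frequent items is standard (Cormode and Muthukrishnan, 2005). Grouping light classes, and discarding irrelevant samples with one query, are ideas of Arnal et al. (2024).

### 1.3 Performance Metrics

An algorithm is *$\delta$-correct* if, for every distribution with a unique mode, it stops and outputs that mode with probability at least $1-\delta$. We measure it by the unconditional expectation $\mathbb E_p[T]$. Conditioning on an event of probability at least $1-\delta$ increases this by a factor of at most $1/(1-\delta)$, so our upper bounds also apply in the sense of (1). The letter $C$ denotes universal constants.

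### 1.4 Summary of Contributions

We define a constant $\alpha^*(p)$ and prove that, for every $p$ with a unique mode,
$$\lim_{\delta\to0}\ \inf_{\delta\text{-correct algorithms}}\ \frac{\mathbb E_p[T]}{\ln(1/\delta)}=\alpha^*(p).\tag{2}$$
Table 1 lists the quantitative statements.

| Result | Statement |
|---|---|
| Every algorithm (Theorem 1) | $\mathbb E_p[T]\ge\alpha^*(1-2\delta)\ln\frac{1-\delta}{\delta}$ |
| Evaluation (Theorem 2) | $\alpha^*=\big(1+O(\frac{\ln L}{L})\big)\beta$ for $L\ge8$, with $\beta$ explicit |
| Search and Certify (Theorem 3) | $\mathbb E_p[T]\le(1+C\epsilon)\big(\alpha^*\ln\frac1\delta+\log_2m\big)+C\epsilon^{-6}\alpha^*\ln^4\frac{\alpha^*}{\epsilon}$ |

*Table 1. Main results. The parameter $\epsilon$ is chosen by the user.*

They improve on (1) in three ways.

1. The coefficient is exactly optimal on every instance. It never exceeds the coefficient in (1), even with $C_1=C_2=7$ (Proposition 1).
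2. The guarantee holds for every $\delta$. For fixed $\epsilon$, its last term is negligible once $\ln(1/\delta)\gg\ln^4(2\alpha^*)$, however large $m$ is.
3. The evaluation is precise enough to give second-order terms in $L$, and to decide when a query is asymptotically as useful as a full label (Corollary 1).

## 2. The Optimal Design Constant

This section defines $\alpha^*$ and shows that no algorithm does better.

**Definition 1 (Tree).** A *tree* $\tau$ is a binary tree with at least two leaves whose root is the set $\mathcal Y$, and in which the children of a node split it into two nonempty sets.

Running $\tau$ on a sample finds the leaf that contains it, with one query per level. The cost and the information of $\tau$ are the following sums over its leaves:
$$c_\tau(p)=\sum_Sp(S)\operatorname{depth}_\tau(S),\qquad D_\tau(p\|q)=\sum_Sp(S)\ln\frac{p(S)}{q(S)}.$$

**Definition 2 (Design).** A *design* $n$ is a finite list of trees, possibly repeated, with weights $n_\tau\ge0$. Trees of weight zero are ignored. Put $|n|=\sum_\tau n_\tau$, $c_p(n)=\sum_\tau n_\tau c_\tau(p)$ and
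$$I_i(n,p)=\min_{q:\,q_i\ge q_1}\sum_\tau n_\tau D_\tau(p\|q),$$
where $q$ ranges over distributions. The design is *feasible for $p$* if $I_i(n,p)\ge1$ for all $i\ge2$. Finally,
$$\alpha^*(p)=\min\{c_p(n): n\text{ feasible for }p\}.\tag{3}$$

**Theorem 1 (Lower bound).** *For $\delta<1/2$, every $\delta$-correct algorithm satisfies*
$$\mathbb E_p[T]\ge\alpha^*(p)\,(1-2\delta)\ln\frac{1-\delta}{\delta}.$$

### 2.1 Elementary Bounds

Let $d(x,z)=x\ln(x/z)-x+z=\int_x^z(1-x/w)\,dw$ be the Poisson divergence. Then $D_\tau(p\|q)=\sum_Sd(p(S),q(S))$, and
$$\frac{(x-z)^2}{2\max(x,z)}\le d(x,z)\le\frac{(x-z)^2}{z}.\tag{4}$$
For $a>0$, $b\ge0$ and $x\in[0,p_1]$, define
$$J(a,b,x)=\min_{z\in[x,p_1]}\big[a\,d(p_1,z)+b\,d(x,z)\big].$$
The minimizer is $z=(ap_1+bx)/(a+b)$. The function $J$ is homogeneous, concave and nondecreasing in $(a,b)$, and nonincreasing in $x$. By (4),
$$\frac{(p_1-x)^2}{4p_1}\le J(1,1,x)\le\frac{(p_1-x)^2}{p_1}.\tag{5}$$

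**Lemma 1.**

*(a) A feasible design satisfies $c_p(n)\ge|n|\ge p_1/\nabla_2^2\ge1/p_1$.*

*(b) Let $y_1\notin B$ and $p(B)\le p_1$. Suppose the trees having $\{y_1\}$ as a leaf have total weight at least $a$, and those having $B$ as a leaf have total weight at least $b$. Then $I_i(n,p)\ge J(a,b,p(B))$ for every $y_i\in B$.*

*Proof.* For (a), obtain $q$ from $p$ by averaging $p_1$ and $p_2$. Data processing gives $D_\tau(p\|q)\le J(1,1,p_2)$, so $1\le|n|\nabla_2^2/p_1$.

For (b), all terms $d(p(S),q(S))$ are nonnegative, so
$$\sum_\tau n_\tau D_\tau(p\|q)\ge a\,d(p_1,q_1)+b\,d(p(B),q(B)).$$
If $q_i\ge q_1$, then $q(B)\ge q_1$. Replacing both $q_1$ and $q(B)$ by the point of $[p(B),p_1]$ nearest to $q_1$ increases neither term. ∎

Let $\mathcal Q$ be the set of distributions with full support and a unique mode different from $y_1$. If $q_i\ge q_1$ for some $i\ge2$, then some $y\ne y_1$ maximizes $q$. For $q'\in\mathcal Q$ with mode $y$ and $\theta\in(0,1)$, the mixture $(1-\theta)q+\theta q'$ lies in $\mathcal Q$, and
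$$D_\tau\big(p\,\|\,(1-\theta)q+\theta q'\big)\le D_\tau(p\|q)-\ln(1-\theta).$$
Hence $n$ is feasible if and only if $\sum_\tau n_\tau D_\tau(p\|q)\ge1$ for all $q\in\mathcal Q$. The feasible set is therefore closed. It is nonempty by Lemma 1(b), so the minimum in (3) is attained.

### 2.2 Proof of Theorem 1

We prove slightly more. Suppose a procedure outputs $y_1$ with probability at least $\rho$ under $p$, and with probability at most $\delta<\rho$ under every $q\in\mathcal Q$. Writing $\mathrm{kl}$ for the Bernoulli divergence, we claim that
$$\mathbb E_p[T]\ge\alpha^*(p)\,\mathrm{kl}(\rho,\delta).\tag{6}$$
The theorem is the case $\rho=1-\delta$. We may assume $\mathbb E_p[T]<\infty$.

Fix $j$, the random seed, and all samples other than $Y_j$. Consider the $m$ runs given by the possible values of $Y_j$. The runs with values in a set $S$, initially $\mathcal Y$, coincide until some query on $Y_j$ splits $S$ into two nonempty parts. If this never happens, declare $S$ a leaf. Otherwise make the two parts its children and continue with each.

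This defines a tree $\tau_j$, possibly reduced to its root, which is independent of $Y_j$. The leaf $S_j$ containing $Y_j$ is exactly the set of values consistent with the answers received about $Y_j$. At least $\operatorname{depth}_{\tau_j}(S_j)$ queries concern $Y_j$. For each tree $\tau$ with at least two leaves, put $n_\tau=\sum_j\mathbb P_p(\tau_j=\tau)$. Independence gives $c_p(n)\le\mathbb E_p[T]$.

Given the seed, a finite transcript occurs exactly when $Y_j\in S_j$ for all $j$. Its log-likelihood ratio between $p$ and $q\in\mathcal Q$ is thus $\sum_j\ln(p(S_j)/q(S_j))$. Under $p$, this sum has at most $T$ nonzero terms, each bounded by a constant depending on $p$ and $q$. We may therefore take expectations term by term. Conditioning the $j$-th term on $\tau_j$ gives
$$\sum_\tau n_\tau D_\tau(p\|q)=\mathbb E_p\sum_j\ln\frac{p(S_j)}{q(S_j)}\ge\mathrm{kl}(\rho,\delta),$$
where the inequality is data processing for the event that the output is $y_1$. So $n/\mathrm{kl}(\rho,\delta)$ is feasible, which proves (6). ∎

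### Aside on Conditional Expectations

The conditional metric of (1) does not allow a smaller coefficient. Suppose a $\delta$-correct algorithm succeeds on an event $G$ with $\mathbb P_p(G)\ge1-\delta$ and $\mathbb E_p[T\mid G]=t$. Abort it when it is about to exceed $t/\sqrt\delta$ queries. The resulting procedure has expected cost at most $(1+\sqrt\delta)t$, and (6) applies with $\rho=1-\delta-\sqrt\delta$. Hence $t\ge(1-o(1))\alpha^*(p)\ln(1/\delta)$.

## 3. Evaluation of the Constant

The program (3) involves all trees on $\mathcal Y$. We now show that a much simpler program has nearly the same value. Suppose that class $y_i$ is watched on $\nu_i$ samples. Each sample costs one query to test whether it lies in a watched class, and about $L$ more if it does. This suggests defining
$$\beta(p)=\min\Big\{\nu_1+L\sum_{i\ge2}p_i\nu_i\ :\ 0\le\nu_i\le\nu_1,\ \ J(\nu_1,\nu_i,p_i)\ge1\text{ for all }i\ge2\Big\}.\tag{7}$$
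Given $\nu_1$, each optimal $\nu_i$ solves the scalar equation $J(\nu_1,\nu_i,p_i)=1$. Thus (7) is a one-dimensional convex minimization.

**Theorem 2 (Evaluation).** *For every $m$ and every $p$ with $L\ge8$,*
$$\Big(1-\frac{\log_2(2L)}{L}\Big)\beta(p)\le\alpha^*(p)\le\Big(1+C\frac{\ln L}{L}\Big)\beta(p).$$

The following comparison with (1) needs no condition on $L$.

**Proposition 1.** *For every $p$,*
$$\alpha^*(p)\le7\frac{p_1}{\nabla_2^2}+7\Big\lceil\log_2\frac{10}{p_1}\Big\rceil\sum_{i\le m}\frac{p_ip_1}{\nabla_i^2}.$$

Let $\alpha_{\rm full}(p)=1/J(1,1,p_2)$. This is the optimal coefficient when a full label costs one query (Shah et al., 2020; Jain et al., 2022). The next corollary is proved in Appendix A.1.

**Corollary 1.** *The following hold as $p_1\to0$, with universal implied constants.*

*(i) If $p_2\le p_1/L$, then $\alpha^*(p)=p_1^{-1}\big(L+\sqrt{2L}+O(\ln L)\big)$.*

*(ii) If $p_2=\dots=p_m\ge(1-1/L)p_1$, then $\alpha^*(p)=2p_1\nabla_2^{-2}\big(L+2\sqrt L+O(\ln L)\big)$.*

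*(iii) $\alpha^*(p)/\alpha_{\rm full}(p)\to1$ if and only if $L\sum_{i\ge2}p_i(\nabla_2/\nabla_i)^2\to0$.*

In case (ii), all competitors are equally hard to eliminate, and identifying every sample gives a coefficient of about $4Lp_1/\nabla_2^2$. The optimum is half of this. It is reached by watching the mode on many more samples than its competitors.

### 3.1 Threshold Designs

For $\theta\le1/8$, build a partition $\mathcal P_\theta$ as follows. Classes of mass at least $\theta p_1$ are singletons. The others are grouped greedily into *packs* of mass less than $2\theta p_1$, all but at most one of which have mass at least $\theta p_1$. A cell of $\mathcal P_\theta$ can then be identified with
$$k_\theta=\big\lceil\log_2\big(1+1/(\theta p_1)\big)\big\rceil$$
queries.

Take numbers $0\le\nu_B\le\nu_1$ for the cells $B\ne\{y_1\}$. For $x\in[0,\nu_1)$, let $\tau_x$ first ask whether the sample lies in the union of $\{y_1\}$ and the cells with $\nu_B>x$. If it does, $\tau_x$ identifies its cell. A query whose answer is forced is skipped. Give each tree the Lebesgue measure of the set of $x$ that produce it. By Lemma 1(b), this design satisfies
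$$c_p(n)\le(1+k_\theta p_1)\nu_1+k_\theta\sum_Bp(B)\nu_B,\qquad I_i(n,p)\ge J(\nu_1,\nu_B,p(B))\quad(y_i\in B).\tag{8}$$

### 3.2 Proofs

*Proof of Proposition 1.* Take $\theta=1/9$, $\nu_1=7p_1/\nabla_2^2$ and $\nu_B=4p_1/(p_1-p(B))^2$. For a pack, $\nu_B\le7/p_1$. Hence $\nu_B\le7p_1/\nabla_i^2\le\nu_1$ whenever $y_i\in B$. The design is feasible by (5) and (8). Its cost is bounded by (8), with $k_\theta\le\lceil\log_2(10/p_1)\rceil$. ∎

*Proof of the upper bound in Theorem 2.* Put $\omega=\frac4L\ln\frac{eL}4$, which is below $0.85$. We first show that
$$J(a,b,x)\ge(1-\omega)J(a,b,0)\qquad\text{if }b\le a\text{ and }x\le2p_1/L.\tag{9}$$
The minimizer $z$ for $J(a,b,x)$ is at least $p_1/2$, so $x/z\le4/L$. Therefore
$$d(x,z)=z\Big(1-\frac xz\ln\frac{ez}x\Big)\ge(1-\omega)\,d(0,z),$$
which gives (9).

Let $\nu$ solve (7). Take $\theta=1/L$ and $\nu_B=\min_{y_i\in B}\nu_i$. For a pack $B$, with $i$ attaining this minimum,
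$$J(\nu_1,\nu_B,p(B))\ge(1-\omega)J(\nu_1,\nu_i,0)\ge(1-\omega)J(\nu_1,\nu_i,p_i)\ge1-\omega.$$
For the other cells the left side is at least $1$. The threshold design divided by $1-\omega$ is therefore feasible. By (8), it costs at most
$$\frac{\max(1+k_\theta p_1,\ k_\theta/L)}{1-\omega}\,\beta(p).$$
We conclude using $k_\theta\le L+\log_2L+2$ and $p_1=2^{-L}$. ∎

*Proof of the lower bound in Theorem 2.* Let $n$ be feasible, and let $S_\tau(y)$ be the leaf of $\tau$ containing $y$. With the convention $p_1/0=\infty$, set
$$\nu_1=|n|,\qquad\nu_i=\sum_\tau n_\tau\min\Big(1,\frac{p_1}{p(S_\tau(y_i))}\Big)\quad(i\ge2).$$

We first check the constraints of (7). Fix $i\ge2$ and a positive $z\in[p_i,p_1]$. Let $\tilde q$ be the measure obtained from $p$ by replacing both $p_1$ and $p_i$ with $z$, and let $Z$ be its total mass. Then
$$D_\tau(p\|\tilde q/Z)=\sum_Sd(p(S),\tilde q(S))+1-Z+\ln Z\le\sum_Sd(p(S),\tilde q(S)).$$
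Put $g=p_1-z$ and $h=z-p_i$. For a leaf $S\ni y_1$,
$$d(p(S),p(S)-g)=\int_0^g\frac{w\,dw}{p(S)-w}\le d(p_1,z).$$
For a leaf $S\ni y_i$, we have $p_i+w\le\min(p_1,p(S)+w)$ on $[0,h]$, so
$$d(p(S),p(S)+h)=\int_0^h\frac{w\,dw}{p(S)+w}\le\min\Big(1,\frac{p_1}{p(S)}\Big)d(p_i,z).$$
If one leaf contains both classes, its term is at most the larger of these two quantities, by convexity. All other terms vanish. Feasibility of $n$ now gives $1\le\nu_1d(p_1,z)+\nu_id(p_i,z)$, so $J(\nu_1,\nu_i,p_i)\ge1$.

It follows that
$$\beta(p)\le\sum_\tau n_\tau(1+LX_\tau),\qquad\text{where}\quad X_\tau=\sum_Sx_S,\quad x_S=\min(p(S),p_1).$$
Fix $\tau$ and write $X=X_\tau\in(0,1]$. The distribution $(x_S/X)_S$ has entropy at least $\log_2(X/p_1)$. By the source coding inequality, $\sum_Sx_S\operatorname{depth}_\tau(S)\ge X\log_2(X/p_1)$. All depths are at least one, so
$$c_\tau(p)\ge1+\sum_Sx_S(\operatorname{depth}_\tau(S)-1)\ge1+LX-X\log_2(2/X).$$
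The function $X\log_2(2/X)$ increases on $[0,1/L]$. Hence it is at most $\max(X,1/L)\log_2(2L)$ on $(0,1]$, and
$$c_\tau(p)\ge\Big(1-\frac{\log_2(2L)}L\Big)(1+LX).$$
Summing with the weights $n_\tau$ completes the proof. ∎

## 4. Bets and Coarse Partitions

An optimal design depends on $p$, and estimating all of $p$ is too costly when $m$ is large. This section shows that light classes can be merged, and that a design for an approximate distribution can be made to work for the true one. Both facts follow from a dual description of $I_i$ that is linear in the sampling distribution.

### 4.1 Bets

For a design $n$ and a function $F(\tau,S)$ of a listed tree and one of its leaves, write
$$\langle F\rangle_q=\sum_\tau n_\tau\sum_Sq(S)F(\tau,S).$$
We write $\langle F\rangle_y$ when $q$ is the point mass at $y$.

**Definition 3 (Bet).** A *bet against $y_i$* is a function $E\ge0$ such that $\langle E-1\rangle_q\le0$ whenever $q_i\ge q_1$.

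**Lemma 2 (Duality).** *Let $n$ be a design and $i\ge2$.*

*(a) If $E$ is a positive bet against $y_i$, then $\sum_\tau n_\tau D_\tau(v\|q)\ge\langle\ln E\rangle_v$ for all distributions $v,q$ with $q_i\ge q_1$.*

*(b) Suppose $I=I_i(n,p)>0$, and let $\epsilon\in(0,1)$. There are a bet $E\ge\epsilon$ against $y_i$ and a number $0\le\lambda\le|n|\min(1,4\nabla_i/p_1)$ such that*
$$\langle\ln E\rangle_p\ge(1-\epsilon)I,\qquad\langle E-1\rangle_y\le\lambda(\mathbf 1_{y=y_1}-\mathbf 1_{y=y_i})\quad\text{for all }y.$$

### 4.2 Merging and Stability

The *excess* of a nonempty set $B$ is $\operatorname{ex}(B)=p(B)-\max_{y\in B}p(y)$, and $\operatorname{ex}(\emptyset)=0$. If $Y\sim p(\cdot\mid B)$, then
$$\operatorname{ex}(B)\le\mathbb E[p(B)-p(Y)]\le2\operatorname{ex}(B),\tag{10}$$
because $Y$ differs from a fixed heaviest class of $B$ with probability $\operatorname{ex}(B)/p(B)$.

Let $\mathcal P$ be a partition having $\{y_1\}$ as a cell. We treat its cells as classes, with the induced distribution $p'$. We define $I_B(n',p')$ as in Definition 2, with the constraint $q'(B)\ge q'(\{y_1\})$.

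**Lemma 3 (Merging).** *Let $n$ be feasible for $p$, and $\epsilon\in(0,1)$. There is a design $n'$ on $\mathcal P$ with $c_{p'}(n')\le c_p(n)$ and*
$$I_B(n',p')\ge1-\epsilon-2|n|\operatorname{ex}(B)\ln(1/\epsilon)\qquad\text{for every cell }B\ne\{y_1\}.$$

For the stability result, take $0<\epsilon\le10^{-3}$ and a budget $t\ge2$, and set
$$\eta=\frac{\epsilon^2}t,\quad k=\Big\lceil\log_2\frac2\eta\Big\rceil,\quad\kappa=\frac{\epsilon^2}k,\quad s=\epsilon\kappa,\quad u=\kappa\sqrt\eta,\quad\phi(x)=\frac{1-x^{-s}}s.\tag{11}$$
Two distributions $q,v$ on $\{1,\dots,K\}$ are *close* if $\max_j|\sqrt{q_j}-\sqrt{v_j}|\le2u$.

**Lemma 4 (Stability).** *Let $v$ be a distribution on $\{1,\dots,K\}$, with $2\le K\le2/\eta$ and unique mode $1$. Assume that all but at most one of its masses are at least $\eta/2$. Let $n$ be feasible for $v$, with cost $A=c_v(n)\le2t$.*

*Then there are a design $\tilde n$ with $1\le|\tilde n|\le2A$, and positive bets $E_i$ for $\tilde n$ against each $i\ge2$, such that every $q$ close to $v$ has unique mode $1$ and satisfies*
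$$c_q(\tilde n)\le(1+300\epsilon)A,\qquad\langle\phi(E_i)\rangle_q\ge1\quad(i\ge2).$$
*In particular, $\alpha^*(q)\le(1+300\epsilon)A$.*

### 4.3 Proofs

*Proof of Lemma 2.* For (a), apply $\ln x\le x-1$ to $x=E(\tau,S)q(S)/v(S)$ on the leaves with $v(S)>0$, and sum. This gives
$$\langle\ln E\rangle_v-\sum_\tau n_\tau D_\tau(v\|q)\le\langle E-1\rangle_q\le0.$$

For (b), let $q^*$ attain the minimum defining $I$. It exists by compactness and lower semicontinuity. Since $I$ is finite, $q^*(S)>0$ on every leaf with $p(S)>0$. Put $E^0=p(S)/q^*(S)$ on those leaves and $E^0=0$ elsewhere.

For $q$ with $q_i\ge q_1$, the derivative of the objective at $q^*$ in the direction $q-q^*$ equals $|n|-\langle E^0\rangle_q$, and it is nonnegative. So $E^0$ is a bet, and so is $E=\epsilon+(1-\epsilon)E^0$. Concavity of the logarithm gives $\langle\ln E\rangle_p\ge(1-\epsilon)I$.

Let $\lambda=-\langle E-1\rangle_{y_i}\in[0,|n|)$. The bounds on $\langle E-1\rangle_y$ follow from the bet property at the point masses $y\ne y_1$ and at the uniform distribution on $\{y_1,y_i\}$. With $\mu=\lambda/|n|$, Jensen's inequality for each $y$ gives
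$$0<\frac{\langle\ln E\rangle_p}{|n|}\le p_1\ln(1+\mu)+p_i\ln(1-\mu)\le\mu\nabla_i-\frac{p_1\mu^2}4.$$
Hence $\mu\le4\nabla_i/p_1$. ∎

*Proof of Lemma 3.* Draw independent representatives $\sigma(B)\sim p(\cdot\mid B)$, using a fixed element of $B$ when $p(B)=0$. Let $\tau^\sigma$ treat each cell $B$ as $\tau$ treats $\sigma(B)$, skipping queries whose answer is forced. Writing $\sigma q'$ for the image of $q'$ under $\sigma$, we have
$$c_{\tau^\sigma}(p')\le c_\tau(\sigma p'),\qquad D_{\tau^\sigma}(p'\|q')=D_\tau(\sigma p'\|\sigma q').$$
Define $n'$ by giving $\tau^\sigma$ the weight $n_\tau\mathbb P(\sigma)$. Trees reduced to a root have no cost and no information, and are dropped. Since $\mathbb E[\sigma p']=p$, the cost bound follows.

Fix a cell $B\ne\{y_1\}$ and $q'$ with $q'(B)\ge q'(\{y_1\})$. Let $E_i$ be the bets of Lemma 2(b) for $n$ and $p$. On the event $\sigma(B)=y_i$, Lemma 2(a) gives
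$$\sum_\tau n_\tau D_\tau(\sigma p'\|\sigma q')\ge\langle\ln E_i\rangle_{\sigma p'}.$$
Conditionally on this event, the mean of $\sigma p'$ is $p$ with the mass of $B\setminus\{y_i\}$ moved to $y_i$. For $y\ne y_1$ we have $-|n|\ln(1/\epsilon)\le\langle\ln E_i\rangle_y\le0$. So the conditional mean of the right side is at least
$$1-\epsilon-|n|\,(p(B)-p_i)\ln(1/\epsilon).$$
Average over $\sigma(B)$ and use (10). ∎

*Proof of Lemma 4.* In this proof $\nabla_i=v_1-v_i$. Let $q$ be close to $v$.

*Step 1: consequences of closeness.* For any $w\ge\max(v_j,\eta/2)$,
$$|q_j-v_j|\le4u\sqrt{v_j}+4u^2\le4.2\,\kappa\sqrt{\eta w}\le6\kappa w.$$
Consequently, for every nonnegative vector $h$,
$$\sum_jq_jh_j\le(1+6\kappa)\sum_jv_jh_j+3\kappa\eta\max_jh_j.\tag{12}$$
We may also take $w=v_1$, since $v_1\ge1/K\ge\eta/2$. Lemma 1(a) gives $v_1/\nabla_i^2\le2t$, that is, $\eta v_1\le2\epsilon^2\nabla_i^2$. Hence
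$$q_1-q_i\ge(1-6\kappa)\nabla_i>0.\tag{13}$$

*Step 2: choice of the bets.* Let $n^\circ$ consist of one tree of depth at most $k$ with singleton leaves, with weight $\epsilon A/k$. Fix $i\ge2$. Let $n^i=n^\circ$ if $|n^\circ|\nabla_i^2/v_1\ge4$, and $n^i=n$ otherwise. In both cases $I=I_i(n^i,v)$ satisfies
$$I\ge1,\qquad|n^i|\nabla_i^2/v_1\le4kI/\epsilon.$$
In the first case this follows from Lemma 1(b) and (5). In the second it follows from feasibility and $|n|\le A=k|n^\circ|/\epsilon$.

Take $E$ and $\lambda$ from Lemma 2(b) for $n^i$ and $v$. Then
$$\kappa\lambda\nabla_i\le16\epsilon I.\tag{14}$$

*Step 3: growth under $q$.* For $x\ge\epsilon$ we have
$$1-1/x\le\phi(x)\le\ln x\le x-1,\qquad\ln x-\phi(x)\le\kappa(x-1-\ln x).$$
The first chain is elementary, and it implies $|1-x^{-s}|\le\kappa|x-1|$. The last inequality follows by dividing this by $x$ and integrating from $1$. With brackets taken for $n^i$, we have $\langle E-1\rangle_v\le\lambda\nabla_i$, so
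$$\langle\phi(E)\rangle_v\ge(1-\epsilon)I-\kappa\lambda\nabla_i\ge(1-17\epsilon)I.$$

Put $h_j=\lambda(\mathbf 1_{j=1}-\mathbf 1_{j=i})-\langle\phi(E)\rangle_j$. Then $0\le h_j\le|n^i|/\epsilon\le2t/\epsilon$, and
$$\sum_jv_jh_j=\lambda\nabla_i-\langle\phi(E)\rangle_v\le\lambda\nabla_i.$$
By (12), (13) and (14),
$$\langle\phi(E)\rangle_q=\lambda(q_1-q_i)-\sum_jq_jh_j\ge\langle\phi(E)\rangle_v-12\kappa\lambda\nabla_i-6\kappa\epsilon\ge1-210\epsilon.$$

*Step 4: the design.* Let $n^+$ be the concatenation of $n$ and $n^\circ$, and let $\tilde n=n^+/(1-210\epsilon)$. Define $E_i$ by extending $E$ with the value $1$ outside $n^i$. It remains a bet. Since $\phi(1)=0$, we have $\langle\phi(E_i)\rangle_q\ge1$ for $\tilde n$.

All depths are below $2/\eta$, and $|n^+|\le c_v(n^+)\le(1+\epsilon)A$. So (12) gives
$$c_q(\tilde n)\le\frac{(1+12\kappa)(1+\epsilon)}{1-210\epsilon}A\le(1+300\epsilon)A.$$
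Also $1\le|n|\le|\tilde n|\le c_v(\tilde n)\le2A$. Finally, $\tilde n$ is feasible for $q$, by Lemma 2(a) and $\phi\le\ln$. ∎

## 5. Search and Certify

The algorithm doubles a guess $t$ for $\alpha^*(p)$. Each round learns a coarse version of $p$, at a cost that depends on neither $m$ nor $\delta$. If the coarse problem has a design of cost at most $t$, the round names a candidate and tests it on fresh samples.

> **Algorithm 1 (Search and Certify).** *Input:* $\delta\in(0,1)$ and $\epsilon\in(0,10^{-3}]$.
>
> For $r=1,2,\dots$, use fresh samples and fresh randomness. Set $t=2^r$, take the parameters (11), and put
> $$M=\lceil u^{-10}\rceil,\qquad N=\Big\lceil u^{-2}\ln\frac{2M^3}{u^2}\Big\rceil,\qquad\ell=\ln\frac{2^r}\delta+\frac1s\ln\frac2{\eta\epsilon}.$$
>
> 1. **Hash.** Send each class independently to one of $M$ ordered buckets, uniformly at random. Find the buckets of $N$ samples, with $\lceil\log_2M\rceil$ queries each.
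> 2. **Group.** Let $B_1$ be the most frequent bucket, breaking ties by order. Scan the other buckets in order, and close a block as soon as its empirical mass reaches $\eta$. Attach what is left to the last block. If no block was closed, what is left forms the only block. Call the blocks $B_2,\dots,B_K$, and let $\hat p$ be the empirical distribution on $B_1,\dots,B_K$.
> 3. **Plan.** If $1$ is not the unique mode of $\hat p$, end the round. Otherwise compute a feasible design for $\hat p$ of cost $A\le(1+\epsilon)\alpha^*(\hat p)$. If $A>t$, end the round. Otherwise take $\tilde n$ and $(E_i)$ from Lemma 4 with $v=\hat p$.
> 4. **Name.** Identify the first sample that fell in $B_1$, with $\lceil\log_2m\rceil$ queries, and call it $\hat y$. Move $B_1\setminus\{\hat y\}$ into $B_K$. Call the resulting partition $\mathcal P$.
> 5. **Certify.** On each of $R=\lceil|\tilde n|\ell\rceil$ new samples, run a tree on $\mathcal P$ drawn independently from $\tilde n/|\tilde n|$. Record the tree and leaf $(\tau_j,S_j)$. If $\prod_{j\le R}E_i(\tau_j,S_j)\ge2^r/\delta$ for all $i\ge2$, stop and output $\hat y$.

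By construction, $2\le K\le1+1/\eta$ and the cells of $\mathcal P$ are nonempty. When $1$ is the mode of $\hat p$, at most one mass of $\hat p$ is below $\eta/2$. Lemma 4 therefore applies in Step 3.

**Theorem 3 (Search and Certify performance).** *Algorithm 1 is $\delta$-correct. For every $m$ and every $p$ with a unique mode,*
$$\mathbb E_p[T]\le(1+C\epsilon)\Big(\alpha^*(p)\ln\frac1\delta+\log_2m\Big)+\frac C{\epsilon^6}\,\alpha^*(p)\ln^4\frac{\alpha^*(p)}\epsilon.$$
*With $\epsilon=\min\big(10^{-3},(\ln(1/\delta))^{-1/7}\big)$, it satisfies $\mathbb E_p[T]/\ln(1/\delta)\to\alpha^*(p)$ as $\delta\to0$, for every such $p$.*

Together with Theorem 1, this proves (2).

The term $\log_2m$ cannot be removed. Relabel $p$ uniformly at random. Given the seed, the answer strings of an algorithm form a prefix code, so their entropy is at most $\mathbb E[T]$. Fano's inequality then gives $\mathbb E[T]\ge(1-\delta)\log_2m-1$ for some relabelling, while $\alpha^*$ is unchanged by relabelling.

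### 5.1 Proofs

Write $\alpha=\alpha^*(p)$. We first study one round, conditionally on reaching it. Call the round *active* if it reaches Step 4. For the analysis, we define $\hat y$ and $\mathcal P$ in inactive rounds as well. Let $p'$ be the distribution induced by $p$ on $\mathcal P$, and write $\hat p(F)$ for the empirical mass of a union $F$ of buckets.

Call the round *good* if the following three conditions hold.

- (G1) Every bucket has excess at most $u^4$.
- (G2) $|\sqrt{\hat p(F)}-\sqrt{p(F)}|\le u$ whenever $F$ is an interval of buckets with at most one bucket removed.
- (G3) $p(B_1)-p(\hat y)\le u^2$, where $B_1$ is the original bucket.

**Lemma 5.** *A round is good with probability at least $1-4u^2$. In a good round, $p'$ and $\hat p$ are close.*

*Proof.* Consider the sum of $p(y)p(y')$ over ordered pairs of distinct classes in a common bucket. Its mean is at most $1/M$. By (10), a bucket $B$ contributes at least $p(B)\operatorname{ex}(B)\ge\operatorname{ex}(B)^2$. So (G1) fails with probability at most $1/(Mu^8)\le u^2$.

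Given the hash, (G2) concerns at most $M^3$ sets. By Chernoff's bound and $\mathrm{kl}(x,z)\ge(\sqrt x-\sqrt z)^2$, each violates it with probability at most $2e^{-Nu^2}$. So (G2) fails with probability at most $u^2$.

Given the hash and the buckets of the samples, $\hat y\sim p(\cdot\mid B_1)$. Under (G1), Markov's inequality and (10) show that (G3) fails with probability at most $2u^2$.

Finally, (G2) applies to each $B_j$. Step 4 moves a mass of at most $u^2$, which changes each square root by at most $u$. This proves closeness. ∎

**Lemma 6.** *In a good active round, $A\le(1+310\epsilon)\alpha$. A good round with $t\ge2\alpha$ is active.*

*Proof.* If $t<\alpha$, the first claim follows from $A\le t$. So consider a good round with $t\ge\alpha$.

We first show that $\hat y=y_1$. By Lemma 1(a),
$$\sqrt{p_1}-\sqrt{p_2}\ge\frac{\nabla_2}{2\sqrt{p_1}}\ge\frac1{2\sqrt t}>3u.$$
The bucket $B_1$ is at least as frequent as the bucket of $y_1$. Hence (G2) and (G3) give
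$$\sqrt{p(\hat y)}\ge\sqrt{\hat p(B_1)}-2u\ge\sqrt{p_1}-3u>\sqrt{p_2}.$$

Next we bound the excess of any other cell of $\mathcal P$. Such a cell has at most four parts:

- the bucket that closed its block, of excess at most $u^4$;
- the earlier buckets of that block;
- the buckets left at the end of the scan;
- the set $B_1\setminus\{\hat y\}$, of mass at most $u^2$.

The second and third parts each have empirical mass below $\eta$, hence true mass at most $(\sqrt\eta+u)^2\le2\eta$ by (G2). So every cell has excess at most $5\eta$.

Apply Lemma 3 to an optimal design for $p$, which has $|n|\le\alpha\le t$. We obtain a design of cost at most $\alpha$ with
$$I_B\ge1-\epsilon-10\epsilon^2\ln(1/\epsilon)\ge1-2\epsilon\qquad\text{for all }B\ne\{y_1\}.$$
Positivity of these numbers forces $\{y_1\}$ to be the unique mode of $p'$. Rescaling gives $\alpha^*(p')\le\alpha/(1-2\epsilon)\le2t$.

We have $p'_1=p_1\ge1/t\ge\eta$. By closeness, every cell containing a closed block has mass at least $(\sqrt\eta-2u)^2\ge\eta/2$. So Lemma 4 applies with $v=p'$ and $q=\hat p$. It shows that $\hat p$ has unique mode $1$, and that
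$$A\le(1+\epsilon)\alpha^*(\hat p)\le\frac{(1+\epsilon)(1+300\epsilon)}{1-2\epsilon}\,\alpha\le(1+310\epsilon)\alpha\le2\alpha.$$
Both claims follow. ∎

**Lemma 7.** *Condition on Steps 1–4 of an active round.*

*(a) If $\hat y\ne y_1$, Step 5 accepts with probability at most $2^{-r}\delta$.*

*(b) Step 5 uses at most $4t(\ell+1)/\eta$ queries.*

*(c) If the round is good, Step 5 accepts with probability at least $1-\epsilon$, and uses at most $(1+300\epsilon)A(\ell+1)$ queries on average.*

*Proof.* The pairs $(\tau_j,S_j)$ are independent, and a function $F$ of one pair has mean $\langle F\rangle_{p'}/|\tilde n|$.

For (a), the cell $i\ge2$ containing $y_1$ has $p'_i\ge p'_1$. The product of the $E_i$ therefore has mean at most one, and Markov's inequality applies.

For (b), we have $R\le|\tilde n|(\ell+1)\le2t(\ell+1)$, and all depths are below $2/\eta$.

For (c), Lemmas 4 and 5 bound the mean cost $R\,c_{p'}(\tilde n)/|\tilde n|$ as claimed. They also give
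$$\mathbb E[E_i^{-s}]=1-\frac{s\langle\phi(E_i)\rangle_{p'}}{|\tilde n|}\le e^{-s/|\tilde n|}.$$
By Markov's inequality,
$$\mathbb P\Big(\prod_jE_i(\tau_j,S_j)<\frac{2^r}\delta\Big)\le\Big(\frac{2^r}\delta\Big)^se^{-s\ell}=\frac{\eta\epsilon}2.$$
A union bound over at most $2/\eta$ indices finishes the proof. ∎

*Proof of Theorem 3.* Let $\pi_r$ be the probability of reaching round $r$, and let $r_0=\lceil\log_2(2\alpha)\rceil$. By Lemmas 5–7, a round $r\ge r_0$ stops with conditional probability at least $1-4u^2-\epsilon\ge7/8$. Hence
$$\pi_r\le8^{-(r-r_0)}\qquad(r\ge r_0),\tag{15}$$
and the algorithm stops almost surely. Summing Lemma 7(a) over $r$ shows that it is $\delta$-correct.

Write $k_r$ for the value of $k$ in round $r$. From (11), $k_r\le C(r+\ln(1/\epsilon))$, $u^{-2}=2^rk_r^2\epsilon^{-6}$ and $\ln(1/u)\le Ck_r$. Thus
$$N\lceil\log_2M\rceil\le C\epsilon^{-6}2^rk_r^4,\qquad\ell+1\le\ln(1/\delta)+C\epsilon^{-3}k_r^2.$$
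The first bound covers Step 1. The remaining queries are made in Steps 4 and 5, which we count separately in good rounds and in the other rounds.

*Good rounds.* Let $H_r$ be the event that round $r$ is reached, good and active. Given $H_r$, the algorithm stops in that round with probability at least $1-\epsilon$. It stops only once, so $\sum_r\mathbb P(H_r)\le1/(1-\epsilon)$. By Lemmas 6 and 7(c), and since $A\le2^r$, the expected cost of Steps 4 and 5 given $H_r$ is at most
$$\lceil\log_2m\rceil+(1+C\epsilon)\alpha\ln(1/\delta)+C\epsilon^{-3}2^rk_r^2.$$

*Other rounds.* By Lemmas 5 and 7(b), the contribution of round $r$ when it is not good is at most
$$4u^2\pi_r\Big(\lceil\log_2m\rceil+\frac{4t(\ell+1)}\eta\Big)\le\epsilon2^{-r}\lceil\log_2m\rceil+\epsilon\,\pi_r2^r(\ell+1).$$

Adding all contributions,
$$\mathbb E_p[T]\le(1+C\epsilon)\big(\alpha\ln(1/\delta)+\lceil\log_2m\rceil\big)+\sum_r\pi_r2^r\big(\epsilon\ln(1/\delta)+C\epsilon^{-6}k_r^4\big).$$
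By (15) and $2^{r_0}\le4\alpha$,
$$\sum_r\pi_r2^r\le C\alpha,\qquad\sum_r\pi_r2^rk_r^4\le C\alpha\ln^4(\alpha/\epsilon).$$
This gives the stated bound. The limit follows by substituting the given $\epsilon$ and using Theorem 1. ∎

### Aside on Computation

Step 3 does not require a search over all trees. The following is proved in Appendix A.2.

**Proposition 2.** *For each $\epsilon\in(0,1)$ there is a number $K_\epsilon$ with the following property. For every $p$, a feasible design of cost at most $(1+\epsilon)\alpha^*(p)$ is obtained either from (7), or by solving (3) on an explicit partition with at most $K_\epsilon$ cells.*

The bets then come from $K-1$ convex programs in $K$ variables. Our $K_\epsilon$ is very large for small $\epsilon$, so we make no claim of practical efficiency.

## Conclusion

The optimal number of queries for mode estimation with partial feedback is $(\alpha^*(p)+o(1))\ln(1/\delta)$. Algorithm 1 attains it without knowing $p$, and pays for the number of classes only through an additive $\log_2m$. When the mode has small mass, the one-dimensional program (7) gives $\alpha^*(p)$ up to a vanishing relative error. We have not optimized the remainder in Theorem 3, and we do not claim that it is sharp for moderate $\delta$. Exact constants under noisy answers or a fixed budget are not addressed here.

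## Appendix

### A.1 Additional Proofs for Section 3

*Proof of Corollary 1.* By Theorem 2, it suffices to prove each statement for $\beta$. Put $L'=(1-p_1)L$, so that $L'=L+O(1)$.

(i) By (9), monotonicity and homogeneity, replacing $J(\nu_1,\nu_i,p_i)$ in (7) with
$$J(\nu_1,\nu_i,0)=\nu_1p_1\ln(1+\nu_i/\nu_1)$$
changes the value by a factor $1+O(\ln L/L)$. With $x=\nu_1p_1$, the new value is
$$\frac1{p_1}\min_{x\ge1/\ln2}\big[x+L'x(e^{1/x}-1)\big].$$
We have $1+\frac1{2x}\le x(e^{1/x}-1)\le1+\frac1{2x}+O(x^{-2})$. The minimum is therefore $L+\sqrt{2L}+O(1)$, the upper bound coming from $x=\sqrt{L'/2}$.

(ii) For $x,z\in[p_2,p_1]$, the integral formula for $d$ gives $d(x,z)=(1+O(1/L))(x-z)^2/(2p_1)$. Hence
$$J(\nu_1,\nu,p_2)=(1+O(1/L))\frac{\nabla_2^2}{2p_1}\Big(\frac1{\nu_1}+\frac1\nu\Big)^{-1}.$$
By Cauchy–Schwarz, the minimum of $\nu_1+L'\nu$ under $1/\nu_1+1/\nu\le\nabla_2^2/(2p_1)$ is $2p_1\nabla_2^{-2}(1+\sqrt{L'})^2$. It is attained at $\nu_1=\sqrt{L'}\,\nu\ge\nu$.

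(iii) Let $W=\sum_{i\ge2}p_ip_1/\nabla_i^2$. The constraints of (7) imply $\nu_1\ge\alpha_{\rm full}$. They also imply $1\le\nu_i\,d(p_i,p_1)\le\nu_i\nabla_i^2/p_1$. Conversely, the choice $\nu_1=\alpha_{\rm full}$ and $\nu_i=1/J(1,1,p_i)\le4p_1/\nabla_i^2$ satisfies them. Thus
$$\alpha_{\rm full}+LW\le\beta\le\alpha_{\rm full}+4LW.$$
The claim follows because $p_1/\nabla_2^2\le\alpha_{\rm full}\le4p_1/\nabla_2^2$. ∎

### A.2 Additional Proofs for Section 5

*Proof of Proposition 2.* By Theorem 2 and its proof, there is an $L_\epsilon$ such that the rescaled threshold design costs at most $(1+\epsilon)\alpha^*(p)$ whenever $L\ge L_\epsilon$.

Assume now $L<L_\epsilon$, and put $\gamma=\epsilon/5$ and $\alpha=\alpha^*(p)$. Since $\theta k_\theta\to0$ as $\theta\to0$, uniformly over $L<L_\epsilon$, we can choose $\theta\le1/9$ depending only on $\epsilon$ such that
$$\frac{7k_\theta}{p_1}\le\frac{\gamma^2}{4\theta\ln(1/\gamma)}.$$
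The partition $\mathcal P_\theta$ has at most $K_\epsilon=1+2^{L_\epsilon}/\theta$ cells. Let $p'$ be the induced distribution. A design feasible for $p'$ is feasible for $p$ at the same cost, so it remains to bound $\alpha^*(p')$.

Lemma 3 gives a design of cost at most $\alpha$, with $I_B\ge1-\gamma$ for singletons and $I_B\ge1-\gamma-4\theta\alpha\ln(1/\gamma)$ for packs. If $4\theta\alpha\ln(1/\gamma)\le\gamma$, all these numbers are at least $1-2\gamma$.

Otherwise, add with weight $7/p_1$ a balanced tree that identifies every cell. By Lemma 1(b) and (5), this gives $I_B\ge1$ for every pack. The added cost is at most $7k_\theta/p_1\le\gamma\alpha$.

In both cases, $\alpha^*(p')\le(1+\gamma)\alpha/(1-2\gamma)\le(1+\epsilon)\alpha$. ∎
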